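\documentclass[pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\rise}{\operatorname{rise}}

\begin{document}

\title{Amortized Quantum Matching Pursuit: $k$ Iterations for the Price of $\sqrt{k}$ Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matching pursuit builds a sparse representation of a signal by repeatedly selecting the dictionary atom that is most correlated with the residual. For $m$ atoms of length $n$, the quantum algorithm of Bellante and Zanero performs $k$ iterations in time $\Ot(kn+k\sqrt m/\xi)$, where $\xi$ is the error on the inner products relative to the norm of the residual. It pays for one full quantum search per iteration. We show that these searches can be amortized. In the same memory model, for every dictionary, and with the same guarantee at every iteration, we obtain time $\Ot(kn+\sqrt{kHm}/\xi)$. Here $H\le k$ is at most logarithmic in the ratio between the norm of the signal and the target error. We prove that $\Omega(\sqrt{km}/\xi)$ queries to the dictionary are necessary, already when $H=1$. We also show that a near-linear preprocessing of the dictionary replaces the term $kn$ by $n+k/\xi^2$.
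\end{abstract}

\maketitle

\section{Introduction}

A signal has a sparse representation when it is close to a combination of a few unit vectors, called \emph{atoms}, taken from a fixed \emph{dictionary}. Such representations are used to compress, denoise, and classify data. Large dictionaries allow sparser representations, but they also make them more expensive to find.

Since the sparsest representation is NP-hard to compute~\cite{natarajan}, applications rely on greedy methods such as matching pursuit~\cite{mallat}. Each of its iterations \emph{sweeps} the dictionary for the atom most correlated with the residual. With $m$ atoms of length $n$, a direct implementation of $k$ iterations takes time $O(knm)$.

Bellante and Zanero~\cite{bz} implemented the sweep with quantum inner product estimation and quantum maximum finding. Their main theorem assumes a quantum random access memory (QRAM). It simulates matching pursuit, with error $\xi\norm{r}$ on the inner products with the current residual $r$, in time
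\begin{equation}\label{eq:old}
\Ot\!\left(kn+k\,\frac{\sqrt m}{\xi}\right).
\end{equation}
One sweep cannot be done with fewer than order $\sqrt m/\xi$ queries, so the second term may look unavoidable.

In this work, we show that it is not. Under the same assumptions and with the same guarantee, we run $k$ iterations in time
\begin{equation}\label{eq:new}
\Ot\!\left(kn+\frac{\sqrt{kHm}}{\xi}\right),\qquad H\le\min\left\{k,\left\lceil\log_2\frac{\norm{s}}{\epsilon}\right\rceil\right\},
\end{equation}
where $s$ is the signal and $\epsilon$ is the target error (Theorem~\ref{thm:main}). Up to logarithmic factors, this is never worse than Eq.~\eqref{eq:old}, and it reduces the cost of the sweeps by a factor $\sqrt k$. For example, the sweeps of $k=\Theta(\xi^{-2})$ iterations now cost $\sqrt m\,\xi^{-2}$ instead of $\sqrt m\,\xi^{-3}$. We make no assumption on the coherence of the dictionary or on the sparsity of the signal. We also reduce the first term for high-dimensional signals (Theorem~\ref{thm:dim}), and we prove that the second term is optimal up to logarithmic factors (Theorem~\ref{thm:lower}).

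The algorithm uses past sweeps as certificates. An atom that was below the maximum at an earlier iteration, and has not gained on it since, cannot be above the maximum now. Checking this only requires inner products with the \emph{difference} of two residuals, which are cheap to estimate when the difference is short. An atom needs an expensive check only when it comes close to its own earlier records, and we show that this rarely happens.

Section~\ref{sec:related} reviews related work. Section~\ref{sec:classical} recalls matching pursuit and bounds how fast its residual can move. Section~\ref{sec:background} sets up the quantum model and subroutines. Section~\ref{sec:quantum} describes and analyzes the new algorithm. Sections~\ref{sec:dim} and~\ref{sec:lower} treat high-dimensional signals and the lower bound.

\section{\label{sec:related}Related work}

Matching pursuit is due to Mallat and Zhang~\cite{mallat}. Faster classical implementations exploit structured dictionaries~\cite{mptk} or data structures for maximum inner product search~\cite{karimireddy}.

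The closest work to ours is Ref.~\cite{bz}, and to our knowledge Eq.~\eqref{eq:old} is still the best published quantum bound for general dictionaries. Chen and de Wolf~\cite{cdw} independently used the same subroutines for Lasso. Our lower bound follows their idea of hiding slightly biased columns. Bellante, Vanerio, and Zanero~\cite{qomp} later gave a quantum orthogonal matching pursuit, which also accepts quantum states as signals. All these algorithms perform a full search at every iteration.

Quantum search has been amortized in other problems, including oracle identification~\cite{kothari}, Gibbs sampling for zero-sum games~\cite{bouland}, and submodular maximization~\cite{jiang}. The last of these relies on diminishing returns. Matching pursuit has no such property, since the correlation of an atom can rise and fall many times.

Several of our ingredients have classical origins. Skipping candidates by means of old upper bounds goes back to lazy greedy algorithms~\cite{minoux}. Estimating differences from an anchor is standard in variance reduction~\cite{carmon}. Exponential perturbations of scores are familiar from online learning~\cite{kalai}. Our two search subroutines are variants of recursive amplitude amplification~\cite{aa}, variable-time search~\cite{ambainisvt,akv}, and search on computation trees~\cite{vihrovs}. We prove the forms that we need. The new parts are the multiscale comparison of an atom with its own past and the amortized analysis of that comparison.

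\section{\label{sec:classical}Classical Matching Pursuit}

\subsection{Notation}

We write $[m]=\{0,\dots,m-1\}$. The Euclidean norm is $\norm{\cdot}$, and $\norm{x}_0$ counts the nonzero entries of $x$. The notation $\Ot$ hides factors polylogarithmic in $n$, $m$, $k$, $1/\xi$, and $1/\delta$, where $\delta$ is the failure probability.

\subsection{Problem statement}

The input is a signal $s\in\R^n$, a dictionary $D\in\R^{n\times m}$ with unit columns $d_j$, and a tolerance $\epsilon>0$. We look for a vector $x$ with few nonzero entries such that the residual $r=s-Dx$ has norm at most $\epsilon$. We write
\begin{equation}
\mu(r)=\max_j|\ip{d_j}{r}|.
\end{equation}

\subsection{Algorithm}

Matching pursuit starts from $x=0$ and $r=s$. An iteration picks an index $j$ and a coefficient $z$, adds $z$ to $x_j$, and subtracts $zd_j$ from $r$. In the exact algorithm, $j$ attains $\mu(r)$ and $z=\ip{d_j}{r}$. The loop ends when $\norm{r}\le\epsilon$ or when $\norm{x}_0$ exceeds a threshold $L$. The error model of Ref.~\cite{bz} is the following.

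\begin{definition}[Accurate iteration]
An iteration $(j,z)$ at residual $r$ is \emph{$\xi$-accurate} if there are numbers $\overline z_i$, with $|\overline z_i-\ip{d_i}{r}|\le\xi\norm{r}$ for all $i$, such that $j$ maximizes $|\overline z_i|$ and $z=\overline z_j$.
\end{definition}

This is equivalent to
\begin{equation}\label{eq:accurate}
|z-\ip{d_j}{r}|\le\xi\norm{r}\qquad\text{and}\qquad |z|\ge\mu(r)-\xi\norm{r}.
\end{equation}
Indeed, Eq.~\eqref{eq:accurate} is clearly necessary. If it holds, we can take $\overline z_j=z$ and clip the other inner products to $[-|z|,|z|]$.

We call a residual \emph{stalled} if $\mu(r)\le\xi\norm{r}$. From a stalled residual, any number of iterations with $z=0$ are $\xi$-accurate, so a simulation may stop there.

\subsection{Displacement of the residual}

The triangle inequality bounds the displacement of the residual by the sum of the step lengths. Greedy steps satisfy a much better bound: up to a logarithm, they add as if they were orthogonal. The main inequality in the proof comes from Jones's convergence argument~\cite{jones}.

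\begin{lemma}[Displacement]\label{lem:path}
Let $r_{v+1}=r_v-z_vd_{j_v}$ for $u\le v<t$, where $|z_v-\ip{d_{j_v}}{r_v}|\le|z_v|/4$ and $\mu(r_v)\le2|z_v|$. Then
\begin{align}
\tfrac12z_v^2&\le\norm{r_v}^2-\norm{r_{v+1}}^2\le\tfrac32z_v^2,\label{eq:energy}\\
\norm{r_u-r_t}&\le3\bigl(1+\log_2(t-u)\bigr)\Bigl(\sum_{v=u}^{t-1}z_v^2\Bigr)^{1/2}.\label{eq:path}
\end{align}
\end{lemma}

\begin{proof}
The middle term of Eq.~\eqref{eq:energy} equals $z_v^2+2z_v(\ip{d_{j_v}}{r_v}-z_v)$, which gives both bounds.

Let $W=t-u$ and $\mathcal E=\sum_{v=u}^{t-1}z_v^2$. Among the first $\lceil W/2\rceil$ indices, let $o$ minimize $|z_o|$. Then $z_o^2\le2\mathcal E/W$, and
\begin{equation}
\norm{r_o-r_t}^2=2\ip{r_o-r_t}{r_o}-\bigl(\norm{r_o}^2-\norm{r_t}^2\bigr)\le2\mu(r_o)\sum_{v=o}^{t-1}|z_v|\le4\sqrt{2\mathcal E/W}\sqrt{W\mathcal E}\le9\mathcal E.
\end{equation}
If $o=u$ we are done. Otherwise $1\le o-u<W/2$, and induction on $W$ gives $\norm{r_u-r_o}\le3\log_2(W)\sqrt{\mathcal E}$. Adding the two bounds proves Eq.~\eqref{eq:path}.
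\end{proof}

\section{\label{sec:background}Quantum Computing background}

\subsection{Quantum random access memory and data access}

We use the model of Ref.~\cite{bz}. A classical computer controls a quantum one and writes to a QRAM, which can be read in superposition in time $\Ot(1)$. Arithmetic on stored numbers is treated as exact and costs $\Ot(1)$.

A vector $v\in\R^n$ can be stored in time $\Ot(n)$ in a binary tree, with its entries at the leaves and partial sums of squares at the other nodes. The state $\norm{v}^{-1}\sum_iv_i|i\rangle$ can then be prepared in time $\Ot(1)$, also in superposition over several stored vectors~\cite{kp}. \emph{Quantum access} to $D$ means that its columns are stored in this way. As in Ref.~\cite{bz}, this one-time cost of $\Ot(nm)$ is not included in the running time.

All subroutines below are unitary circuits on $\Ot(1)$ work qubits. The probability of an output always refers to a measurement of the output register. We never assume that two runs of an estimator return the same value.

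\subsection{Relevant quantum subroutines}

\begin{lemma}[Inner product estimation~\cite{qmeans,bhmt}]\label{lem:ip}
Suppose that controlled circuits prepare the real unit vectors $v$ and $v'$ in time $T$. For $\eta,\beta\in(0,1)$, a circuit of cost $\Ot(T\log(2/\beta)/\eta)$ outputs $\ip{v}{v'}$ within $\eta$ with probability at least $1-\beta$.
\end{lemma}

We also use one round of amplitude amplification~\cite{bhmt}. If a circuit succeeds with probability $\omega$, then three calls to it or its inverse, together with two reflections, multiply the whole successful component by $3-4\omega$.

The next lemma searches a tree in which the nodes near the root are expensive.

\begin{lemma}[Tree search]\label{lem:tree}
Consider a complete $9$-ary tree of depth $b$. Each non-root node of height $i$ has a subroutine of cost $3^iT$, which can be called in superposition over the nodes of that height. Its output is correct with probability at least $1-\beta$, where $\beta\le1/(b+1)$. A flag is computed in time $T$ from a leaf and from the outputs along the path to it. Then a circuit of cost $\Ot((b+1)3^bT)$ outputs $1$
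\begin{enumerate}
\item with probability at least $1/(81(b+1))$, if some leaf is flagged for all correct outputs;
\item with probability at most $9^{b+1}\beta$, if no leaf is flagged for any correct outputs.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=1/(b+1)$. We define a circuit $\mathcal P_i$ that acts on a node of height $i$ and reads the outputs obtained on the way to it. The circuit $\mathcal P_0$ computes the flag. For $i\ge1$, choose a child in uniform superposition, run its subroutine, and run $\mathcal P_{i-1}$. The circuit $\mathcal P_i$ does this, and then applies one round of amplification with probability $1-\kappa$. Only the two reflections need to be controlled by the coin. The costs therefore satisfy $C_i\le3C_{i-1}+\Ot(3^iT)$, which gives the stated bound.

A success probability $\omega$ before the amplification becomes
\begin{equation}
\Psi(\omega)=(1-\kappa)\,\omega(3-4\omega)^2+\kappa\omega\le9\omega.
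\end{equation}
In the second case, let $\omega_i$ be the largest success probability of $\mathcal P_i$ given correct earlier outputs. Then $\omega_0=0$ and $\omega_i\le9(\omega_{i-1}+\beta)$, so $\omega_b\le9^{b+1}\beta$.

For the first case, we claim that $\Psi(\omega)\ge9(1-\kappa)^2\omega'$ whenever $\omega\ge\omega'$ and $0\le\omega'\le\kappa/36$. For $\omega\le1/4$, this holds because $\omega(3-4\omega)^2$ is increasing on $[0,1/4]$ and $(1-4\omega'/3)^2\ge1-\kappa$. For $\omega>1/4$, it holds because $\Psi(\omega)\ge\kappa/4$.

Now follow the path to the flagged leaf. The right child is chosen and gives a correct output with probability at least $(1-\kappa)/9$. By induction and the claim, $\mathcal P_i$ succeeds with probability at least $(\kappa/4)(1-\kappa)^{3i}$, given correct earlier outputs. For $i=b$ this is at least $\kappa/(4e^3)\ge\kappa/81$.
\end{proof}

The last subroutine filters a list through tests of increasing cost, using the nested amplification of Ref.~\cite{akv}. We add a dummy item so that the output distribution is correct even when the budget is too small.

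\begin{lemma}[Staged sampling]\label{lem:staged}
Consider $M$ items and randomized tests $\sigma=0,\dots,S$ of cost $3^\sigma T$, with $S=\Ot(1)$. Add a dummy item that passes every test. Let $\pi_{j,\sigma}$ be the probability that item $j$ passes tests $0,\dots,\sigma$, and let $\Pi_\sigma=\sum_j\pi_{j,\sigma}$, including the dummy. For any budget $Q\ge\max\{M+1,9^S\}$, a procedure of cost $\Ot(T\sqrt Q\log(2/\beta))$ either gives up or returns an item. Conditioned on returning, it returns $j$ with probability $\pi_{j,S}/\Pi_S$. If $Q\ge\max_\sigma9^\sigma\Pi_\sigma$, it gives up with probability at most $\beta$.
\end{lemma}

\begin{proof}
Let $Q'$ be the least power of two above $36(S+1)Q$. The circuit $\mathcal A_0$ prepares a uniform superposition of $Q'$ labels, rejects those that are not items, and runs test $0$. The circuit $\mathcal A_{\sigma+1}$ runs $\mathcal A_\sigma$, amplifies the surviving component by one round, and runs test $\sigma+1$. The cost of $\mathcal A_S$ is $\Ot(3^ST)$.

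Amplification multiplies all surviving amplitudes by the same factor. Hence, conditioned on surviving $\mathcal A_\sigma$, the label is $j$ with probability $\pi_{j,\sigma}/\Pi_\sigma$. The probability of surviving is
\begin{equation}
\omega_\sigma=\frac{\Pi_\sigma}{Q'}\prod_{i<\sigma}(3-4\omega_i)^2.
\end{equation}
If $Q\ge\max_\sigma9^\sigma\Pi_\sigma$, then $\omega_\sigma\le1/(36(S+1))$ for all $\sigma$. Since $\Pi_S\ge1$, we get $\omega_S\ge9^S/(2Q')$. Amplifying $\mathcal A_S$ with a random number of rounds, at most $O(\sqrt{Q'}/3^S)$, then succeeds with constant probability~\cite{bbht}. For every $Q$, this preserves the conditional distribution. We try $O(\log(2/\beta))$ times before giving up.
\end{proof}

\section{\label{sec:quantum}Amortized quantum matching pursuit}

\subsection{Data access}

We add the negated atoms $d_{m+j}=-d_j$, so that there are $M=2m$ atoms and no absolute values are needed. Updating the coefficient of $d_{m+j}$ means updating $x_j$ with the opposite sign. Let $w=\lceil\log_2M\rceil$.

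The run is divided into \emph{epochs}. An epoch starts by setting $\rho=\norm{r}$, and it ends once $\norm{r}\le\rho/2$. Each epoch builds its own data structure and numbers its iterations from $t=0$. We measure lengths in units of $\gamma$, where
\begin{equation}
\gamma=\frac{\xi\rho}{6(w+3)},\qquad y_t=\frac{r_t}{\gamma},\qquad c_j(t)=\ip{d_j}{y_t},\qquad\mu_t=\max_{j\in[M]}c_j(t).
\end{equation}
Iteration $t$ sets $y_{t+1}=y_t-\zeta_td_{j_t}$ with $\zeta_t=c_{j_t}(t)$. For later use, the analysis relies only on the weaker properties
\begin{equation}\label{eq:slack}
\rho/3\le\norm{r_t}\le\rho,\qquad|\zeta_t-c_{j_t}(t)|\le1.
\end{equation}
We check in Section~\ref{sec:success} that every update has $\zeta_t\ge w+3$ and satisfies the hypotheses of Lemma~\ref{lem:path}.

We define a \emph{clock} by $p_0=0$ and $p_{t+1}=p_t+\lceil\zeta_t^2\rceil$. It is strictly increasing, and Eq.~\eqref{eq:energy} gives $p_t\le4(\rho/\gamma)^2$. Let $\ell$ be the least integer with $9^\ell>4(\rho/\gamma)^2$. Then $3^\ell=\Ot(1/\xi)$, $\norm{y_t}\le3^\ell$, and an epoch has at most $9^\ell$ iterations.

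Consider the complete $9$-ary tree whose leaves are the clock values $0,\dots,9^\ell-1$. Let $B_h(t)$ be the ancestor of leaf $p_t$ at height $h$. We say that iteration $t$ \emph{lies in} these nodes. The \emph{anchor} of a node is the first iteration that lies in it. Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:diam}
\norm{y_u-y_t}\le A\,3^h\quad\text{whenever }B_h(u)=B_h(t),\qquad A=13\ell.
\end{equation}

When a non-root node $B$ receives its anchor $u$, we store $\Delta_B=y_u-y_{u'}$ in QRAM, where $u'$ is the anchor of the parent of $B$. At the root we store $\Delta_B=y_0$. Nodes are allocated only when they receive an anchor, so this costs $\Ot(n)$ per iteration. By construction,
\begin{equation}\label{eq:telescope}
y_t=\sum_{h=0}^{\ell}\Delta_{B_h(t)},\qquad\norm{\Delta_B}\le3A\,3^h\quad\text{for $B$ of height $h$}.
\end{equation}
Let $\eta_0=1/(8(\ell+1))$. Lemma~\ref{lem:ip} gives the following property, with only a logarithmic cost in the error probability.

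\begin{quote}
\textbf{(E)} For every $h$ and every $\eta\ge\eta_0$, we can estimate $\ip{d_j}{\Delta_B}$ within $\eta$ in time $\Ot(1+3^h/\eta)$, in superposition over the atoms $j$ and the nodes $B$ of height $h$.
\end{quote}

Finally, let $S=\min\{\ell,\lceil\log_3n\rceil\}$. We can obtain $c_j(t)$ within $1/8$ in time $\Ot(3^S)$, either from (E) and Eq.~\eqref{eq:telescope} or by computing it exactly.

\subsection{Quantum algorithm}

In the $i$th epoch, let $\delta_i=\delta/(2i^2)$. Let $\lambda$ be an even integer of order $\log(2m/(\xi\delta_i))$, with a sufficiently large constant, and let $\beta=2^{-\lambda}$.

\emph{Scores.} An atom that stays nearly tied with its own past could be expensive at every iteration. We use random perturbations to make such ties rare. At iteration $t$, draw a fresh random polynomial of degree less than $\lambda$ over $\mathbb F_{2^w}$ and store it in QRAM. Let $E_j(t)$ be the number of leading zeros of its value at $j$. For fixed $t$, these variables are $\lambda$-wise independent, take values in $\{0,\dots,w\}$, and satisfy $\Pr[E_j(t)\ge e]=2^{-e}$ on that set. Define
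\begin{equation}
f_j(t)=c_j(t)+E_j(t),\qquad F_t=\max_jf_j(t).
\end{equation}
The sweep has to return an atom $j_t$ and an integer $\theta_t$ such that
\begin{equation}\label{eq:sweep}
F_t\le\theta_t<f_{j_t}(t)+2.
\end{equation}
We store $\theta_t$. Each past iteration $u$ then provides, for all atoms at once, the certificate
\begin{equation}\label{eq:cert}
G_j(u):=f_j(u)-\theta_u\le0.
\end{equation}

\emph{Tests.} Fix the current iteration $t$, an integer threshold $\theta$, and an atom $j$. For $0\le a\le h\le\ell$, let $U(a,h)$ be the set of anchors $u<t$ of the nodes of height $a$ in the subtree of $B_h(t)$. We use two kinds of tests.
\begin{itemize}
\item The \emph{direct test} $\mathsf D(a)$ accepts if $f_j(t)-\theta>0$. It rejects if $f_j(t)-\theta\le-3^a$.
\item The \emph{comparison test} $\mathsf C(a,h)$ accepts if $f_j(t)-\theta>G_j(u)$ for all $u\in U(a,h)$. It rejects if $f_j(t)-\theta\le G_j(u)-3^a$ for some $u\in U(a,h)$.
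\end{itemize}
In the remaining cases a test may behave arbitrarily.

\begin{lemma}[Cost of the tests]\label{lem:tests}
With error probability at most $\beta/(\ell+3)$, the test $\mathsf D(a)$ can be run in time $\Ot(3^{\ell-a})$, and $\mathsf C(a,h)$ in time $\Ot(3^{h-a})$.
\end{lemma}

\begin{proof}
We always use (E) with precision $3^a\eta_0$, so a node of height $i$ costs $\Ot(1+3^{i-a})$. For $\mathsf D(a)$, adding the estimates along Eq.~\eqref{eq:telescope} gives $f_j(t)$ within $3^a/8$, which suffices.

For $\mathsf C(a,h)$ and $u\in U(a,h)$, write
\begin{equation}
G_j(u)-\bigl(f_j(t)-\theta\bigr)=\sum_{i=a}^{h-1}\ip{d_j}{\Delta_{B_i(u)}}-\sum_{i=0}^{h-1}\ip{d_j}{\Delta_{B_i(t)}}+E_j(u)-E_j(t)-\theta_u+\theta.
\end{equation}
The second sum does not depend on $u$, and we estimate it first. We then apply Lemma~\ref{lem:tree} to the subtree of $B_h(t)$, truncated at height $a$. The subroutine of a node $B$ estimates $\ip{d_j}{\Delta_B}$, or returns $0$ if $B$ has no anchor. A leaf is flagged if it has an anchor $u<t$ and the estimate of the displayed quantity is at least $3^a/2$. Correct estimates have total error at most $3^a/4$. The two cases of the test are therefore covered by the two cases of Lemma~\ref{lem:tree}.

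We repeat the search $O(\ell\lambda)$ times and reject if any run outputs $1$. Making the error probability in (E) a sufficiently large power of $\beta$ gives the claimed bound.
\end{proof}

For $0\le\sigma\le S$, \emph{stage $\sigma$} consists of $\mathsf D(\ell-\sigma)$ and of $\mathsf C(a,a+\sigma)$ for all $0\le a\le\ell-\sigma$. Stage $S$ also runs $\mathsf D(0)$, in time $\Ot(3^S)$. An atom passes a stage if all its tests accept. Thus stage $\sigma$ makes precise comparisons over short windows and coarse comparisons over long ones. It costs $\Ot(3^\sigma)$ and errs with probability at most $\beta$.

\emph{Queries.} A query with threshold $\theta$ and budget $Q$ calls Lemma~\ref{lem:staged} $\lambda$ times, with the stages as tests. It answers \textsc{unknown} if some call gives up. Otherwise, it answers \textsc{found}$(j)$ if some call returns an atom $j$, and \textsc{clear} if all calls return the dummy.

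\emph{Sweep.} Start with $Q=\max\{M+1,9^S\}$. Run a binary search over the integers, with initial endpoints $\theta^-=-2$ and $\theta^+=3^\ell+w$. A \textsc{clear} answer at the midpoint lowers $\theta^+$ to it, and any other answer raises $\theta^-$ to it. Stop when $\theta^+=\theta^-+1$. If the answer at $\theta^-$ was \textsc{found}$(j)$, return $j_t=j$ and $\theta_t=\theta^+$. Otherwise double $Q$ and start again, aborting if $Q$ exceeds $2\cdot9^S(M+2)$.

Algorithm~\ref{alg:main} collects these steps.

\begin{figure}[t]
\begin{algorithm}[H]
\caption{Amortized quantum matching pursuit}\label{alg:main}
\begin{algorithmic}[1]
\State $r\gets s$, $x\gets0$
\While{$\norm{x}_0\le L$ and $\norm{r}>\epsilon$}
\If{no epoch is open or $\norm{r}\le\rho/2$}
\State Open an epoch with $\rho\gets\norm{r}$, $t\gets0$, $p_0\gets0$, and an empty tree
\EndIf
\State Insert $y_t=r/\gamma$ at leaf $p_t$ and draw the perturbations $E_j(t)$
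\State Sweep to obtain $j_t$ and $\theta_t$
\State $\zeta_t\gets\ip{d_{j_t}}{y_t}$; leave the loop if $\zeta_t<w+3$
\State $x_{j_t}\gets x_{j_t}+\gamma\zeta_t$, \ $r\gets r-\gamma\zeta_td_{j_t}$
\State $p_{t+1}\gets p_t+\lceil\zeta_t^2\rceil$, \ $t\gets t+1$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}
\end{figure}

\subsection{\label{sec:success}Success probability}

We call $j$ a \emph{$\sigma$-candidate} at iteration $t$ if
\begin{align}
f_j(t)-F_t+1&>-3^{\ell-\sigma},\label{eq:cand1}\\
f_j(t)-F_t+1&>G_j(u)-3^a\qquad\text{for all }0\le a\le\ell-\sigma\text{ and }u\in U(a,a+\sigma).\label{eq:cand2}
\end{align}
Let $N_\sigma(t)$ be the number of $\sigma$-candidates, and set
\begin{equation}
Q_t=\max\Bigl\{M+1,\ \max_{\sigma\le S}9^\sigma\bigl(N_\sigma(t)+2\bigr)\Bigr\}.
\end{equation}

\begin{lemma}[One sweep]\label{lem:sweep}
Suppose that the earlier sweeps of the epoch satisfied Eq.~\eqref{eq:sweep}. Except with probability $\operatorname{poly}(m/\xi)\,2^{-\lambda/2}$, sweep $t$ satisfies Eq.~\eqref{eq:sweep} and takes time $\Ot(\sqrt{Q_t})$.
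\end{lemma}

\begin{proof}
We first establish three properties of a query.

Suppose that some atom has $f_j(t)>\theta$. By Eq.~\eqref{eq:cert}, it meets the acceptance condition of every test, so it passes all stages with probability at least $1/2$. Each returned sample is then the dummy with probability at most $2/3$. Thus the query answers \textsc{clear} while $F_t>\theta$ with probability at most $(2/3)^\lambda$.

An atom with $f_j(t)\le\theta-1$ passes stage $S$ with probability at most $\beta$, and $\Pi_S\ge1$. Thus the query returns such an atom with probability at most $\lambda M\beta$.

If $\theta\ge F_t-1$, an atom that is not a $\sigma$-candidate meets a rejection condition of stage $\sigma$. Hence $\Pi_\sigma\le N_\sigma(t)+M\beta+1\le N_\sigma(t)+2$. If also $Q\ge Q_t$, the answer is \textsc{unknown} with probability at most $\lambda\beta$.

A sweep makes $O((\ell+w)^2)$ queries. Assume that none of these three bad events occurs in any of them. Since $0\le F_t\le3^\ell+w$, the binary search maintains $F_t\le\theta^+$. It ends with $\theta^-\ge F_t-1\ge-1$, so $\theta^-$ was queried. If the answer was \textsc{found}$(j)$, then $f_j(t)>\theta^--1=\theta^+-2$, which is Eq.~\eqref{eq:sweep}. The answer at $\theta^-$ cannot be \textsc{unknown} once $Q\ge Q_t$, so the doubling stops with $Q\le2Q_t$.
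\end{proof}

We now check the updates. Equations~\eqref{eq:slack} and~\eqref{eq:sweep} give $c_{j_t}(t)\ge\mu_t-w-2$, and therefore
\begin{equation}
\zeta_t\ge\mu_t-(w+3),\qquad(w+3)\gamma=\xi\rho/6\le\xi\norm{r_t}/2.
\end{equation}
If $\zeta_t<w+3$, then $\mu(r_t)\le2(w+3)\gamma\le\xi\norm{r_t}$. The residual is stalled, and the algorithm may stop. Otherwise, the update satisfies Eq.~\eqref{eq:accurate} and is $\xi$-accurate. It also has $|\zeta_t-c_{j_t}(t)|\le1\le\zeta_t/4$ and $\mu_t\le2\zeta_t$, which are the hypotheses of Lemma~\ref{lem:path}.

By induction on $t$ and a union bound over at most $9^\ell$ iterations, all sweeps of the $i$th epoch are correct except with probability $\delta_i/2$. Equation~\eqref{eq:energy} also shows that an epoch has $O(1/\xi^2)$ iterations.

\subsection{Running time}

It remains to bound $\sum_tQ_t$. We fix an epoch and stop the process at its first incorrect sweep, if there is one. We also fix a stage $\sigma$. We first bound the number of times that an atom can beat its own past by a margin. We then show that candidates do so with noticeable probability.

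Let $g_j(t)=c_j(t)-\mu_t\le0$ be the unperturbed gap, and let $K=2A+2w+4$. We have $\mu_t\le F_t\le\mu_t+w$ and $\mu_u\le\theta_u<\mu_u+w+2$. Therefore
\begin{equation}\label{eq:gaps}
|G_j(u)-g_j(u)|\le w+2,\qquad f_j(t)-F_t+1\le g_j(t)+w+1.
\end{equation}
We say that iteration $t$ is \emph{eligible} for $j$ if
\begin{align}
g_j(t)&\ge-K3^{\ell-\sigma},\label{eq:el1}\\
g_j(t)&\ge g_j(u)-K3^a\qquad\text{for all }0\le a\le\ell-\sigma\text{ and all }u<t\text{ lying in }B_{a+\sigma}(t).\label{eq:el2}
\end{align}
Let $V_j(t)$ be the maximum of $G_j(u)$ over the iterations $u<t$ lying in $B_\sigma(t)$, or $-\infty$ if there is none. Both eligibility and $V_j(t)$ are determined before the perturbations of iteration $t$ are drawn.

If $j$ is a $\sigma$-candidate at iteration $t$, then
\begin{equation}\label{eq:weak}
t\text{ is eligible for }j\qquad\text{and}\qquad f_j(t)>F_t+V_j(t)-2.
\end{equation}
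The inequality is Eq.~\eqref{eq:cand2} with $a=0$. Equation~\eqref{eq:el1} follows from Eqs.~\eqref{eq:cand1} and~\eqref{eq:gaps}. For Eq.~\eqref{eq:el2}, let $u'\in U(a,a+\sigma)$ be the anchor of $B_a(u)$. Equations~\eqref{eq:cand2} and~\eqref{eq:gaps} give $g_j(t)\ge g_j(u')-3^a-2w-3$. Equation~\eqref{eq:diam} gives $g_j(u')\ge g_j(u)-2A3^a$, because $c_j$ and $\mu$ are both $1$-Lipschitz functions of the residual.

We call $t$ a \emph{record} for $j$ if it is eligible for $j$ and $f_j(t)\ge F_t+V_j(t)+3$. Since $\theta_t<F_t+2$, a record satisfies $G_j(t)\ge V_j(t)+1$.

\begin{lemma}[Records are rare]\label{lem:records}
If the sweeps are correct, each atom has at most $8K9^{\ell-\sigma}$ records in an epoch.
\end{lemma}

\begin{proof}
Fix the atom and drop it from the notation. For a node $B$, let $\rise(B)$ be the maximum of $g$ over the eligible iterations in $B$, minus the value of $g$ at the first of them. Set $\rise(B)=0$ if there is none.

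Let $B$ have height $\sigma+a$ with $a\ge1$. List in order its children $B^1,\dots,B^q$ that contain eligible iterations. Let $\Gamma_i$ be the maximum of $g$ over the eligible iterations in $B^1,\dots,B^i$, and let $\Gamma_0$ be the value at the first one. By Eq.~\eqref{eq:el2}, the first eligible iteration in $B^i$ has $g\ge\Gamma_{i-1}-K3^a$. Hence $\rise(B^i)\le\Gamma_i-\Gamma_{i-1}+K3^a$, and
\begin{equation}
\sum_i\rise(B^i)\le\rise(B)+9K3^a.
\end{equation}
The rise of the root is at most $K3^{\ell-\sigma}$, by Eq.~\eqref{eq:el1} and $g\le0$. There are $9^{\ell-\sigma-a}$ nodes of height $\sigma+a$. Summing from the root downward gives
\begin{equation}
\sum_{B\text{ of height }\sigma}\rise(B)\le K3^{\ell-\sigma}+9K9^{\ell-\sigma}\sum_{a\ge1}3^{-a}\le6K9^{\ell-\sigma}.
\end{equation}

Now let $t_1<\dots<t_q$ be the records in a node $B$ of height $\sigma$. The value of $G$ increases by at least $1$ from each to the next. By Eq.~\eqref{eq:gaps}, and by Eq.~\eqref{eq:el2} for $t_1$ with $a=0$,
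\begin{equation}
q-1\le g(t_q)-g(t_1)+2w+4\le\rise(B)+K+2w+4.
\end{equation}
Thus $q\le\rise(B)+2K$. Summing over the $9^{\ell-\sigma}$ nodes of height $\sigma$ completes the proof.
\end{proof}

For the next lemma we use a tail bound of Bellare and Rompel~\cite{br}. If $X$ is a sum of $\lambda$-wise independent variables in $[0,1]$, with $\lambda\ge4$ even, then $\Pr[|X-\mathbb EX|\ge b]\le8((\lambda\,\mathbb EX+\lambda^2)/b^2)^{\lambda/2}$. In particular,
\begin{equation}\label{eq:tail}
\Pr\bigl[|X-\mathbb EX|\ge\mathbb EX/4+8\lambda\bigr]\le8\cdot2^{-\lambda}.
\end{equation}

\begin{lemma}[Candidates and records]\label{lem:cand}
Condition on everything that precedes the draw of the perturbations at iteration $t$. Let $q_j(t)$ be the conditional probability that $t$ is a record for $j$. Except with conditional probability $16\cdot2^{-\lambda}$,
\begin{equation}
N_\sigma(t)=O(\lambda)\Bigl(1+\sum_jq_j(t)\Bigr).
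\end{equation}
\end{lemma}

\begin{proof}
We omit $t$. The tail $P_j(b)=\Pr[f_j\ge b]$ satisfies, for every $b$,
\begin{equation}\label{eq:geom}
\tfrac12\min\{1,2^{c_j-b}\}-2^{-w}\le P_j(b)\le\min\{1,2^{c_j-b}\}.
\end{equation}
Let $Z=32\lambda$, and define $\tau$ by $\sum_j2^{c_j-\tau}=Z$. If some $c_j\ge\tau$, then $F\ge\tau$ always. Otherwise, the expected number of atoms with $f_j\ge\tau$ is at least $Z/2-1$, since $M2^{-w}\le1$. In both cases, Eq.~\eqref{eq:tail} shows that $F\ge\tau$ except with probability $8\cdot2^{-\lambda}$.

When $F\ge\tau$, Eq.~\eqref{eq:weak} gives $N_\sigma\le X$, where $X$ counts the atoms for which $t$ is eligible and $f_j\ge\tau+V_j-2$. We bound $\mathbb EX$ by splitting these atoms into two groups.

An atom with $V_j>-3$ contributes at most $2^{c_j-\tau+5}$. Together, these atoms contribute at most $32Z$.

Consider an atom with $V_j\le-3$ for which $t$ is eligible, and let $\tau'=\tau+\log_2(2Z)$. We have $\sum_iP_i(\tau')\le1/2$. By pairwise independence, given any value of $f_j$, all other scores are below $\tau'$ with probability at least $1/2$. If this happens and $f_j\ge\tau'+V_j+3$, then $t$ is a record for $j$, because either $F=f_j$ or $F<\tau'$. Hence $q_j\ge\frac12P_j(\tau'+V_j+3)$. Using both sides of Eq.~\eqref{eq:geom},
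\begin{equation}
P_j(\tau+V_j-2)\le64Z\min\{1,2^{c_j-\tau'-V_j-3}\}\le64Z\,(4q_j+2^{1-w}).
\end{equation}

Altogether, $\mathbb EX\le256Z\sum_jq_j+160Z$. Applying Eq.~\eqref{eq:tail} to $X$ finishes the proof.
\end{proof}

We now combine the two lemmas. Let $I_j(t)$ indicate that $t$ is a record for $j$. The conditional expectation of $e^{-I_j(t)}$ is at most $e^{-q_j(t)/2}$. Therefore $\exp\sum_t(q_j(t)/2-I_j(t))$ is a nonnegative supermartingale. By the maximal inequality, except with probability $e^{-\lambda}$, every prefix of the epoch satisfies
\begin{equation}
\sum_tq_j(t)\le2\sum_tI_j(t)+2\lambda.
\end{equation}
We take a union bound over atoms, stages, and iterations. By the choice of $\lambda$, these inequalities and those of Lemma~\ref{lem:cand} all hold except with probability $\delta_i/2$.

For the first $k_i\le9^\ell$ iterations of the $i$th epoch, Lemmas~\ref{lem:records} and~\ref{lem:cand} then give
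\begin{equation}
\sum_tN_\sigma(t)=\Ot\bigl(k_i+M9^{\ell-\sigma}\bigr),\qquad\text{and so}\qquad\sum_tQ_t=\Ot\bigl(M9^\ell+k_i9^S\bigr).
\end{equation}
By Lemma~\ref{lem:sweep} and the Cauchy--Schwarz inequality, their sweeps take total time
\begin{equation}\label{eq:epoch}
\Ot\Bigl(\sum_t\sqrt{Q_t}\Bigr)=\Ot\Bigl(\frac{\sqrt{k_im}}{\xi}+k_i3^S\Bigr).
\end{equation}
We have $3^S\le3n$, and the rest of an iteration costs $\Ot(n)$.

If $k$ iterations span $H$ epochs, then $\sum_i\sqrt{k_i}\le\sqrt{kH}$. The $i$th epoch starts with $\epsilon<\norm{r}\le2^{1-i}\norm{s}$, so $H\le\lceil\log_2(\norm{s}/\epsilon)\rceil$. Finally, $\sum_i\delta_i<\delta$. We have proved our main result.

\begin{theorem}[Amortized quantum matching pursuit]\label{thm:main}
Assume quantum access to a dictionary $D\in\R^{n\times m}$ with unit columns. Let $s\in\R^n$, $\xi,\delta\in(0,1)$, $\epsilon>0$, and $L\in\mathbb N$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} has the following properties.
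\begin{enumerate}
\item Every update is a $\xi$-accurate iteration of matching pursuit, and its coefficient is exact.
\item The algorithm stops only when $\norm{x}_0>L$, when $\norm{r}\le\epsilon$, or when the residual is stalled.
\item For every $k\ge1$, the first $k$ iterations take time
\begin{equation}
\Ot\!\left(kn+\frac{\sqrt{kHm}}{\xi}\right),
\end{equation}
where $H\le\min\{k,\lceil\log_2(\norm{s}/\epsilon)\rceil\}$ is the number of epochs that they span.
\end{enumerate}
\end{theorem}

\section{\label{sec:dim}High-dimensional signals}

The term $kn$ comes from keeping the residual and the vectors $\Delta_B$ explicitly. When $n\gg\xi^{-2}$, sampling their coordinates is cheaper. In this section an upper bound on $\norm{s}/\epsilon$ is fixed in advance, and $\Ot$ also hides powers of its logarithm.

\begin{theorem}[Additive dependence on the dimension]\label{thm:dim}
There is a randomized preprocessing of $D$, taking time $\Ot(nm)$, with the following property. For any signal chosen independently of the preprocessing, with probability at least $1-\delta$, we can run matching pursuit with $\xi$-accurate iterations so that the first $k$ of them take time
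\begin{equation}
\Ot\!\left(n+\frac{k}{\xi^2}+\frac{\sqrt{km}}{\xi}\right).
\end{equation}
The stopping rule is that of Theorem~\ref{thm:main}, except that $\epsilon$ is compared with an estimate of $\norm{r}$ of relative error at most $\xi/10$.
\end{theorem}

\begin{proof}
Pad $n$ to a power of two. Let $\Phi$ be the normalized Walsh--Hadamard matrix times a diagonal matrix of random signs, as in Ref.~\cite{ac}. It is orthogonal and can be applied in time $\Ot(n)$. For a fixed vector $v$, Hoeffding's inequality shows that all entries of $\Phi v$ are at most $\phi\norm{v}/\sqrt n$ in absolute value, for some $\phi=\Ot(1)$. A second application shows that $\Ot(\xi^{-2})$ random coordinates of $\Phi v$ give $\norm{v}$ with relative error $\xi/10$. Here and below, each probabilistic statement fails with probability $\delta$ divided by a sufficiently large polynomial, so that a union bound covers all of them.

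The preprocessing draws independent matrices $\Phi_0,\Phi_1,\dots$, with one $\Phi_i$ for each possible epoch $i\ge1$, and stores every $\Phi_iD$. Given the signal, we compute every $\Phi_is$ in time $\Ot(n)$. A coordinate of $\Phi_ir$ can then be computed in time $\Ot(k)$ from the list of updates. We run Algorithm~\ref{alg:main} with $S=\ell$ and three changes.

\emph{Norms.} During epoch $i$, we maintain $\Ot(\xi^{-2})$ random coordinates of $\Phi_ir$ and derive from them an estimate $\nu$ of $\norm{r}$. This costs $\Ot(k/\xi^2)$ in total. An epoch starts from the latest estimate $\nu_0$, which is initially $\norm{s}$. It sets $\rho=10\nu_0/9$ and ends once $\nu\le\nu_0/2$. If the estimates are accurate, the first part of Eq.~\eqref{eq:slack} and the bound on the number of epochs still hold.

Adaptivity is handled by switching sketches, as in Ref.~\cite{bjwy}. Consider the run in which epoch $i$ ignores its estimates and continues until it stalls or $\norm{r}<\rho/3$. Its at most $9^\ell+1$ residuals are independent of $\Phi_i$ and of the sampled coordinates. Hence all their norms are estimated accurately. The actual epoch is then a prefix of this run.

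\emph{Property} (E). We work in the coordinates given by $\Phi_0$, where every entry of every atom is at most $\phi/\sqrt n$ in absolute value. When a node $B$ of height $h$ is created, let $b=3A\,3^h$. Sample $q=\lceil40\phi^2b^2/\eta_0^2\rceil$ coordinates uniformly and independently. Let $v$ and $d_j'$ be the restrictions of $\Delta_B$ and $d_j$ to the sample, multiplied by $\sqrt{n/q}$. We store $v$ and the sampled indices.

The variable $\ip{d_j'}{v}$ has mean $\ip{d_j}{\Delta_B}$ and variance at most $\phi^2b^2/q$, and $\mathbb E\norm{v}^2\le b^2$. Call the sample good for $j$ if
\begin{equation}
|\ip{d_j'}{v}-\ip{d_j}{\Delta_B}|\le\eta_0/2\qquad\text{and}\qquad\norm{v}\le4b.
\end{equation}
By the Chebyshev and Markov inequalities, this has probability at least $4/5$. We store $\Ot(1)$ independent samples, so that for every $j$ at least two thirds of them are good.

The entries of $d_j'/\phi$ are at most $1/\sqrt q$ in absolute value. A controlled rotation on a uniform superposition therefore prepares a unit vector whose flagged part is $d_j'/\phi$. For a good sample, Lemma~\ref{lem:ip} estimates $\ip{d_j'}{v}$ within $\eta/2$ in time $\Ot(1+\phi b/\eta)$. Taking the median over the samples gives (E).

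For a non-root node, a coordinate of $\Delta_B$ is a sum over iterations that lie in the parent of $B$. Each iteration thus contributes to at most $9\ell$ nodes. The root is computed once per epoch from all earlier updates. Since $q=\Ot(\xi^{-2})$, building the samples costs $\Ot(k/\xi^2)$ in total.

\emph{Coefficients.} We estimate $\zeta_t$ from (E) and Eq.~\eqref{eq:telescope}, in time $\Ot(1/\xi)$. This gives the second part of Eq.~\eqref{eq:slack}.

With $S=\ell$, the analysis of Section~\ref{sec:quantum} uses only Eq.~\eqref{eq:slack} and (E), so it applies unchanged. By Eq.~\eqref{eq:epoch}, the sweeps cost $\Ot(\sqrt{km}/\xi+k/\xi)$.
\end{proof}

\section{\label{sec:lower}Lower bound}

We finally show that $\sqrt{km}/\xi$ is the right cost for the sweeps. The bound counts quantum queries to the entries of a dictionary whose entries are $\pm1/\sqrt n$. For such a dictionary, the internal nodes of the storage trees do not depend on the input. The bound therefore also counts queries to the data structure used in Ref.~\cite{bz} and in Theorem~\ref{thm:main}. It does not cover additional preprocessing of the dictionary.

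\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,C>0$ such that the following holds. Let $1\le k\le c/\xi^2$ and $m\ge2k$, and let $n\ge C(k^2\log m+1/\xi)$ be even. Let $s=(1,\dots,1)/\sqrt n$. Suppose that a quantum algorithm outputs $k$ consecutive $\xi$-accurate iterations starting from $s$, with probability at least $9/10$, for every dictionary with entries $\pm1/\sqrt n$. Then it makes $\Omega(\sqrt{km}/\xi)$ queries.
\end{theorem}

\begin{proof}
Choose an integer $e$ such that $b=2e/n\in[10\xi,11\xi]$. Call an atom \emph{balanced} if it has $n/2$ positive entries, and \emph{heavy} if it has $n/2+e$. Its inner product $b_j$ with $s$ is $0$ or $b$, respectively. Form $k$ groups of $N=2\lfloor m/(2k)\rfloor$ atoms. We promise that each group contains exactly one heavy atom and that all other atoms are balanced.

We first show that the algorithm can be used to find all heavy atoms. Permute the entries of each atom independently at random, which costs no queries. For $i\ne j$, the inner product $\ip{d_i}{d_j}$ is an affine function of a hypergeometric variable and has mean $b_ib_j$. By Hoeffding's inequality~\cite{hoeffding}, it deviates from its mean by more than $\chi$ with probability at most $2e^{-\chi^2n/8}$, where the base of the exponential is Euler's number. For suitable $c$ and $C$, all these inner products are therefore at most $1/(50k)$ in absolute value, with probability at least $9/10$.

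Assume inductively that the first $t<k$ iterations selected distinct heavy atoms, with $|z_v-b|\le2\xi$, and that $\norm{r_t}\le1$. The cross terms change any inner product with the residual by at most $k\cdot13\xi/(50k)\le\xi$. Thus an unselected heavy atom has $|\ip{d_j}{r_t}-b|\le\xi$, and every other atom has $|\ip{d_j}{r_t}|\le3\xi$.

By Eq.~\eqref{eq:accurate}, the next iteration has $|z_t|\ge8\xi$ and $|\ip{d_{j_t}}{r_t}|\ge7\xi$. It must select a new heavy atom, and $|z_t-b|\le2\xi$. By Eq.~\eqref{eq:energy}, the norm of the residual does not increase. Hence the $k$ iterations reveal all heavy atoms, with probability at least $4/5$ overall.

In particular, the algorithm computes the parity of the number of heavy atoms that lie in the first half of their group. We apply the adversary method in the following form~\cite{ambainisadv}. Suppose that a symmetric relation connects only inputs with different answers, and that all inputs have the same positive number of partners. Let $\varphi(D,i)$ be the fraction of the partners of $D$ that differ from $D$ at entry $i$. If $\varphi(D,i)\varphi(D',i)\le\varphi_0$ whenever partners $D$ and $D'$ differ at $i$, then $\Omega(\varphi_0^{-1/2})$ queries are needed.

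To obtain a partner, choose one group. Flip $e$ positive entries of its heavy atom, and flip $e$ negative entries of an atom in the other half of the group. For an entry of a heavy atom, $\varphi\le b/k$. For an entry of a balanced atom, $\varphi\le2b/(kN)$. An entry at which two partners differ belongs to a heavy atom in one of them and to a balanced atom in the other. We can therefore take $\varphi_0=2b^2/(k^2N)$, which gives $\Omega(k\sqrt N/b)=\Omega(\sqrt{km}/\xi)$.
\end{proof}

On these instances, Eq.~\eqref{eq:energy} shows that the norm of the residual stays above $1/2$ when $c$ is small, so $H=1$. In the range of Theorem~\ref{thm:lower}, the total time of Theorem~\ref{thm:main} is thus optimal up to logarithmic factors whenever $kn=\Ot(\sqrt{km}/\xi)$. For example, this holds when $m\ge k^4$ and $n$ takes its least allowed value.

\section{Conclusions}

The $k$ sweeps of matching pursuit can be performed at the cost of about $\sqrt k$ quantum searches, with no loss in the accuracy of any iteration, and this dependence is optimal. The gain comes from the slow movement of the greedy residual, which lets earlier sweeps rule out most atoms cheaply. The result is asymptotic: it assumes a QRAM, and we have not tried to optimize the logarithmic factors.

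It remains open whether the factor $\sqrt H$ is needed, and whether the term $k/\xi^2$ in Theorem~\ref{thm:dim} can be removed. It would also be useful to obtain the same amortization when the signal is available only as a quantum state, as in Ref.~\cite{qomp}.

\end{document}
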